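# A Short Convergence Proof for Adjacent Leader Decentralized Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the convergence theorem of He, Wang and Choromanska for Adjacent Leader Decentralized SGD (AL-DSGD). Its spectral hypothesis can never hold, so the printed theorem is true but empty. We delete the impossible half of that hypothesis and give a short proof of the same inequality, with the same constants, for the recursion that the original argument analyzes. The proof covers every step size that the original argument uses. It splits the gradient error into a mean and a centered part, after which the consensus error telescopes away. The same proof gives an $O(K^{-1/2})$ rate for the actual algorithm with suitably small averaging weights. Two counterexamples show that the repaired statement is false without some restrictions of the kind we impose.

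## 1 Introduction

Stochastic gradient descent (SGD) on a smooth nonconvex loss has a convergence proof of a few lines [2]. In decentralized methods such as D-PSGD [3] and MATCHA [4], the workers hold different models, and most of the analysis is spent on their disagreement, called the consensus error. He, Wang and Choromanska [1] introduced AL-DSGD, which also pulls each worker toward its best-performing neighbor and its neighbor of largest degree (see also the survey [5]). Their main result, [1, Theorem 3], bounds the average squared gradient norm.

The only argument for this theorem that we know is the original one, which follows [4]. It bounds products of random matrices, unrolls the iteration, estimates a double sum of cross terms, and solves two self-referential inequalities. For decentralized SGD without leaders, Koloskova et al. [6] derive a recursion for the consensus error and combine it with a descent inequality. Takezawa, Koloskova and Stich [7] sharpen the resulting noise term. The framework of [6] is the closest to ours.

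***Why is the new proof shorter?*** It never solves for the consensus error. One use of Pythagoras' theorem turns the one-step consensus estimate into a telescoping sum. No matrix products, cross terms or absorption steps remain, and no outside convergence result is used.

***What exactly is proved?*** The printed theorem follows in full from Theorem 1(a), because its hypothesis is never met. The substantive result is Theorem 3(a). It proves the published inequality under a hypothesis that can be met, for the simplified recursion treated in [1]. The step size may reach $0.9$ of the printed network-dependent limit, whereas the argument in [1] uses $1/4$ of it.

***Where does it stop?*** On the rest of the printed step range we need an additional term, which vanishes for homogeneous data. For the unsimplified algorithm we need extra conditions, including a small leader weight. In both cases the unrestricted inequality is false.

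Section 2 fixes the setting and Section 3 examines the published statement. Section 4 describes the method, Section 5 states the results, and Section 6 gives the counterexamples. Section 7 concludes, and the appendices contain all proofs.

## 2 Preliminaries

### 2.1 Distributed Optimization Framework

There are $m\ge2$ workers minimizing $F=\frac1m\sum_iF_i$ on $\mathbb R^d$, with $F^*=\inf F>-\infty$. At iteration $k$, worker $i$ holds $x_{k,i}$ and computes a stochastic gradient $g_{k,i}$. These vectors are the columns of $X_k$ and $G_k$. All workers start at the origin. Put

$$J=\tfrac1m\mathbf 1\mathbf 1^\top,\qquad \Pi=I-J,\qquad \bar x_k=\tfrac1mX_k\mathbf 1,\qquad \Gamma_K=\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(\bar x_k)\|^2 .$$

We write $\nabla\mathbf F(X)=[\nabla F_1(x_1),\dots,\nabla F_m(x_m)]$, and $\mathcal F_k$ for the history before iteration $k$.

### 2.2 Adjacent Leader Decentralized SGD (AL-DSGD)

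The algorithm cycles through finitely many graphs and activates their matchings at random, independently of the history. Let $\Lambda_k$ be the Laplacian of the active edges, and let $W^{(k)}=I-\alpha\Lambda_k$.

Worker $i$ chooses two leaders $x^N_{k,i}$ and $x^\tau_{k,i}$ in its neighborhood, which includes itself. Let $\ell_{k,i}$ be their midpoint. With $\omega=2\omega_N=2\omega_\tau\in[0,1)$ and $\lambda=2\lambda_N=2\lambda_\tau\ge0$ in the notation of [1], the update is

$$x_{k+1,i}=(1-\omega)\sum_jW^{(k)}_{ij}x_{k,j}+\omega\ell_{k,i}-\gamma(1-\omega)W^{(k)}_{ii}\big[g_{k,i}+\lambda(x_{k,i}-\ell_{k,i})\big].\tag{1}$$

The midpoints are the columns of $X_kA_k$ for a column-stochastic matrix $A_k$. The averaged weight matrix is $\widetilde W^{(k)}=(1-\omega)W^{(k)}+\omega A_k$.

**Assumption 1.**

1. Each $F_i$ is $\beta$-Lipschitz.
2. Each $\nabla F_i$ is $L$-Lipschitz.
3. Given $\mathcal F_k$ and the current graph and leaders, the errors $g_{k,i}-\nabla F_i(x_{k,i})$ are independent and have mean zero.
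4. Their conditional second moments are at most $\sigma^2$.
5. $\frac1m\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\zeta^2$ for all $x$.
6. Each worker is within distance $\Delta$ of both its leaders.

These are the assumptions as used in the proof in [1]. We have made the sampling convention explicit and corrected misprints in items 5 and 6.

## 3 Motivations

### 3.1 The Published Guarantee: Overview

Define the spectral norms

$$\rho_1=\big\|\mathbb E[\widetilde W^{(k)}\Pi\widetilde W^{(k)\top}]\big\|,\qquad \rho_2=\big\|\mathbb E[\widetilde W^{(k)}\widetilde W^{(k)\top}]\big\| .$$

Theorem 3 of [1] assumes that the $\widetilde W^{(k)}$ are i.i.d., that $\rho=\max\{\rho_1,\rho_2\}<1$, and that $\eta=(1-\alpha)(1-\omega)\gamma$ satisfies

$$\eta L\le1,\qquad t:=\frac{\eta L\sqrt\rho}{1-\sqrt\rho}\le1 .$$

It concludes that $\Gamma_K\le B$, where

$$B=\frac{8(F(\bar x_1)-F^*)}{\eta K}+\frac{8M}\eta+\frac{8\eta^2L^2\rho}{1-\sqrt\rho}\left(\frac{m\sigma^2+\lambda^2\Delta^2}{m(1+\sqrt\rho)}+\frac{3\zeta^2}{1-\sqrt\rho}\right),$$

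$$M=\frac{\eta^2L\sigma^2}{2m}+\lambda\eta\beta\Delta+\lambda\eta^2L\beta\Delta+\frac{\lambda^2\eta^2L\Delta^2}2 .$$

The sublinear rate $B=O(K^{-1/2})$ then comes from the choice

$$\lambda=\sqrt{\frac mK},\qquad \gamma=\sqrt{\frac m{(1-\omega)(1-\alpha)K}}.\tag{2}$$

### 3.2 What Has to Be Proved

The condition $\rho_2<1$ is impossible (Theorem 1), so a useful proof must work with $\rho=\rho_1$ alone.

The proof in [1, Appendix C] also simplifies (1) in three ways. It replaces each $W^{(k)}_{ii}$ by $1-\alpha$. It treats $\widetilde W^{(k)}$ as preserving the mean. When estimating the consensus error, it mixes after the gradient step. The recursion it analyzes is therefore

$$X_{k+1}=\big(X_k-\eta[G_k+\lambda X_k(I-A_k)]\big)\widetilde W^{(k)},\tag{3}$$

where the $\widetilde W^{(k)}$ are doubly stochastic, identically distributed, and independent of $\mathcal F_k$. These conditions are understood whenever we refer to (3). They hold, with $\rho_1<1$, when $0<\alpha<1$, a uniformly random perfect matching is active, and each worker follows its partner. Finally, the last step of that proof assumes $t\le1/4$.

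We treat (1) and (3) by a single argument.

## 4 Proposed Method

***The Common Recursion:*** Consider

$$X_{k+1}=X_kP_k-\eta\big(\nabla\mathbf F(X_k)+U_k+N_k\big)Q_k.\tag{4}$$

Either $Q_k=P_k$ for all $k$, and we set $\theta=\sqrt\rho$, or $Q_k=I$ for all $k$, and we set $\theta=1$. The hypotheses are:

- **(H1)** $P_k$ is doubly stochastic and $\mathbb E[P_k\Pi P_k^\top\mid\mathcal F_k]\preceq\rho I$, where $0\le\rho<1$.
- **(H2)** Every column of $U_k$ has norm at most $\delta$.
- **(H3)** Given $(\mathcal F_k,P_k,U_k)$, the columns of $N_k$ are uncorrelated, with mean zero and second moments at most $\sigma^2$.

***The Leaders as a Perturbation:*** As in the analysis of Leader SGD [9], we ignore how leaders are selected. Recursion (3) is (4) with

$$P_k=Q_k=\widetilde W^{(k)},\qquad U_k=\lambda X_k(I-A_k),\qquad N_k=G_k-\nabla\mathbf F(X_k),$$

so that $\rho=\rho_1$ and $\delta=\lambda\Delta$.

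For (1), choose constants $w>0$ and $\kappa\in[0,1]$ such that $s_{k,i}=W^{(k)}_{ii}/w$ always lies in $[1-\kappa,1]$. Then (1) is exactly (4) with

$$P_k=I-(1-\omega)\alpha\Lambda_k,\quad Q_k=I,\quad \eta=(1-\omega)w\gamma,\quad \delta=\kappa\beta+(\lambda+\omega/\eta)\Delta.\tag{5}$$

Here the columns of $U_k$ and $N_k$ are, respectively,

$$(s_{k,i}-1)\nabla F_i(x_{k,i})+(s_{k,i}\lambda+\omega/\eta)(x_{k,i}-\ell_{k,i})\quad\text{and}\quad s_{k,i}\big(g_{k,i}-\nabla F_i(x_{k,i})\big).$$

***The Orthogonal Split:*** Give random $d\times m$ matrices the Hilbert norm $|Y|=(\frac1m\mathbb E\|Y\|_F^2)^{1/2}$. Let

$$D_k=\nabla\mathbf F(X_k)-\nabla\mathbf F(X_kJ),\qquad b_k=|D_kJ|,\qquad c_k=|D_k\Pi|,\qquad e_k=L|X_k\Pi| .$$

Pythagoras' theorem and the Lipschitz gradients give

$$b_k^2+c_k^2=|D_k|^2\le e_k^2.\tag{6}$$

Only $b_k$ disturbs the descent of the mean, and only $c_k$ drives the workers apart. Keeping both terms in (6) is what makes the proof telescope.

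## 5 Theoretical analysis

### 5.1 Averaged weight matrix

**Theorem 1.**

**(a)** *For all graphs, leaders and parameters, $\rho_2\ge1$.*

**(b)** *Suppose $0<\alpha\le1/m$ and $\mathbb E\Lambda_k\succeq\mu\Pi$ for all $k$, with $\mu>0$. Then the matrices $P_k$ in (5) satisfy (H1) with $\rho=1-(1-\omega)\alpha\mu$. Moreover, $\rho_1<1$ whenever $\omega<(1-\sqrt{1-\alpha\mu})/\sqrt m$.*

By (a), Theorem 3 of [1] holds vacuously, and Theorem 1 of [1], which asserts $\max\{\rho_1,\rho_2\}<1$, is false. Estimate (4) in its proof omits the eigenvalue belonging to $\mathbf 1$.

Part (b), a variant of [4, Theorem 1], is a replacement. A suitable $\mu$ exists whenever each graph is connected and each matching has positive activation probability.

### 5.2 Convergence guarantee

Assumption 1 is in force throughout.

**Theorem 2.** *Let (4) satisfy (H1)–(H3), with $0<\eta L\le1$. Put*

$$q=\frac{\theta\eta L}{1-\sqrt\rho},\qquad a=q\zeta+\frac{\eta L\delta}{1-\sqrt\rho},\qquad S=\max_{0\le c\le\beta+\zeta}\big[(qc+a)^2-c^2\big].$$

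*Then*

$$\Gamma_K\le\frac{2(F(\bar x_1)-F^*)}{\eta K}+\frac{\eta L\sigma^2}m+\frac{2\theta^2\eta^2L^2\sigma^2}{1-\sqrt\rho}+2S+2\delta^2.\tag{7}$$

Maximizing the quadratic over all real $c$, or dropping its term $(q^2-1)c^2$, gives respectively

$$S\le\frac{a^2}{1-q^2}\quad(q<1),\qquad\quad S\le2q(\beta+\zeta)a+a^2\quad(q\le1).\tag{8}$$

The published inequality follows by comparing constants.

**Theorem 3.** *Suppose $0<\eta L\le1$.*

**(a)** *For (3) with $\rho=\rho_1<1$ and $t\le0.9$, we have $\Gamma_K\le B$. In particular, the choice (2) gives $\Gamma_K=O(K^{-1/2})$.*

**(b)** *For (3) with $\rho=\rho_1<1$ and $t\le1$, we have $\Gamma_K\le B+4\beta\zeta$.*

**(c)** *For (1), suppose all $W^{(k)}_{ii}$ equal a constant $w>0$, and define $P_k,\eta$ by (5). If (H1) holds with some $\rho\in[\frac12,1)$, $t\le\frac12$ and $\omega\le\lambda\eta$, then $\Gamma_K\le B$.*

The qualitative claim of [1] is that suitable hyperparameters give AL-DSGD a sublinear rate. This holds without any of the simplifications in Section 3.2.

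**Corollary 4.** *Run (1) on connected graphs with positive activation probabilities, allowing the leaders to depend on the history. Take $\lambda,\gamma$ as in (2), $\alpha=K^{-1/4}/m$ and $\omega\le K^{-3/4}$. Then $\Gamma_K=O(K^{-1/2})$ as $K\to\infty$, with the network and the constants of Assumption 1 held fixed.*

## 6 Counterexamples

Both examples satisfy every hypothesis of [1, Theorem 3] once $\rho$ is read as $\rho_1$. They are constructed in Appendix E.

**Example 1 (fixed leader weight).** For any fixed $\alpha\in(0,\frac12)$ and $\omega\in(0,1)$, there is a two-worker instance of (1), with parameters (2), such that $\Gamma_K=\omega^2/4$ for all large $K$, although $B\to0$.

The cause is a known one: mixing that does not preserve the mean optimizes a reweighted objective [10].

**Example 2 (largest printed step).** For every integer $h\ge1$, there is a two-worker instance of (3) with $\eta L=t=1$ such that $\Gamma_K\to4h^2$ and $B\to96$.

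Thus Theorem 3(a) cannot be extended to $t=1$, even if $B$ is multiplied by an absolute constant.

## 7 Conclusions

For the recursion analyzed in [1], the published bound follows from one orthogonal decomposition and two telescoping sums. The same argument gives a sublinear rate for AL-DSGD itself, with switching graphs and adaptive leaders, when its averaging weights shrink with the horizon. We have not determined the exact threshold in $[0.9,1]$ for $t$ in Theorem 3(a).

## Appendix A. Proof for Theorem 1

**(a)** Since $\mathbf 1^\top\widetilde W^{(k)}=\mathbf 1^\top$, we have $\mathbf 1^\top\mathbb E[\widetilde W^{(k)}\widetilde W^{(k)\top}]\mathbf 1=\mathbf 1^\top\mathbf 1$. Hence $\rho_2\ge1$.

**(b)** The complete graph has Laplacian $m\Pi$, so $0\preceq\Lambda_k\preceq m\Pi$. Thus $P_k$ is symmetric and doubly stochastic, with $0\preceq P_k\preceq I$, and

$$P_k\Pi P_k^\top=P_k^2-J\preceq P_k-J=\Pi-(1-\omega)\alpha\Lambda_k .$$

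Taking conditional expectations gives (H1). The case $\omega=0$ of this estimate applies to $W^{(k)}$. Since also $\|A_k\|\le\|A_k\|_F\le\sqrt m$, the triangle inequality gives

$$\sqrt{\rho_1}=\max_{\|y\|=1}\big(\mathbb E\|y^\top\widetilde W^{(k)}\Pi\|^2\big)^{1/2}\le\sqrt{1-\alpha\mu}+\omega\sqrt m<1.\qquad\blacksquare$$

## Appendix B. Proof for Theorem 2

Write $r=\sqrt\rho$. The gradients are bounded, so all second moments below are finite.

**Step 1: the centered part.** We have

$$\nabla\mathbf F(X_k)\Pi=D_k\Pi+\nabla\mathbf F(X_kJ)\Pi,$$

and the last term has norm at most $\zeta$. Hence $|\nabla\mathbf F(X_k)\Pi|\le c_k+\zeta$ and $c_k\le\beta+\zeta$.

Since $JP_k\Pi=0$, (H1) gives $|YP_k\Pi|=|Y\Pi P_k\Pi|\le r|Y\Pi|$ for every $\mathcal F_k$-measurable $Y$. Multiply (4) on the right by $\Pi$. Using also $\|Q_k\|\le1$, the first three terms satisfy

$$L|X_kP_k\Pi|\le re_k,\qquad |\nabla\mathbf F(X_k)Q_k\Pi|\le\theta(c_k+\zeta),\qquad |U_kQ_k\Pi|\le\delta .$$

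By (H3), the noise term is orthogonal to these three, and

$$|N_kQ_k\Pi|^2\le\frac{\sigma^2}m\,\mathbb E\operatorname{tr}(Q_k\Pi Q_k^\top)\le\theta^2\sigma^2 .$$

(This trace bound also appears in [7].) With $\nu=\theta^2\eta^2L^2\sigma^2$, we obtain

$$\begin{aligned}
e_{k+1}^2&\le\big(re_k+(1-r)(qc_k+a)\big)^2+\nu\\
&\le re_k^2+(1-r)(c_k^2+S)+\nu\\
&\le e_k^2-(1-r)(b_k^2-S)+\nu .
\end{aligned}$$

The second line uses convexity of the square and the definition of $S$. The third uses (6). Since $e_1=0$ and $e_{K+1}^2\ge0$, summing gives

$$\frac1K\sum_{k=1}^Kb_k^2\le S+\frac\nu{1-r}.\tag{9}$$

**Step 2: the mean.** This is the usual descent estimate for biased SGD [8]. Multiplying (4) by $\mathbf 1/m$ gives

$$\bar x_{k+1}=\bar x_k-\eta(y_k+v_k+n_k),$$

where $y_k=\nabla F(\bar x_k)$, $v_k=(D_k+U_k)\mathbf 1/m$ and $n_k=N_k\mathbf 1/m$. We have $\mathbb E\|v_k\|^2\le2b_k^2+2\delta^2$. By (H3), $n_k$ is orthogonal in expectation to $y_k$ and $v_k$, and $\mathbb E\|n_k\|^2\le\sigma^2/m$. Smoothness and $\eta L\le1$ therefore give

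$$\begin{aligned}
\mathbb EF(\bar x_{k+1})-\mathbb EF(\bar x_k)&\le-\eta\,\mathbb E\langle y_k,y_k+v_k\rangle+\frac\eta2\mathbb E\|y_k+v_k\|^2+\frac{\eta^2L\sigma^2}{2m}\\
&=-\frac\eta2\mathbb E\|y_k\|^2+\frac\eta2\mathbb E\|v_k\|^2+\frac{\eta^2L\sigma^2}{2m}.
\end{aligned}$$

Sum over $k$, divide by $\eta K/2$, and insert (9). This is (7). $\blacksquare$

## Appendix C. Proof for Theorem 3

Put $r=\sqrt\rho$ and $\varepsilon=(1+\eta L)\lambda\Delta$. Dropping nonnegative terms from $B$ and using $1+r\le2$, we get

$$B\ge\frac{8(F(\bar x_1)-F^*)}{\eta K}+\frac{4\eta L\sigma^2}m+\frac{4\rho\eta^2L^2\sigma^2}{1-r}+24t^2\zeta^2+8\beta\varepsilon .$$

If $8\varepsilon\ge\beta$, then $\Gamma_K\le\beta^2\le B$. So assume $8\varepsilon<\beta$, which gives $64\varepsilon^2\le8\beta\varepsilon$.

In every case $\theta^2\le2\rho$, so the first three terms above dominate those of (7). It remains to compare $2S+2\delta^2$ with $24t^2\zeta^2+8\beta\varepsilon$.

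**(a)** Here $q=t$ and $\delta=\lambda\Delta\le\varepsilon$. Since $\eta L/(1-r)=\eta L+t\le\eta L+1$, we have $a\le t\zeta+\varepsilon$. As $1/(1-t^2)\le6$, (8) gives

$$2S+2\delta^2\le12(t\zeta+\varepsilon)^2+2\varepsilon^2\le24t^2\zeta^2+26\varepsilon^2 .$$

**(b)** The same bounds on $a$ and $\delta$ hold. The second estimate in (8) gives

$$\begin{aligned}
2S+2\delta^2&\le4t(\beta+\zeta)(t\zeta+\varepsilon)+2(t\zeta+\varepsilon)^2+2\varepsilon^2\\
&\le4\beta\zeta+10t^2\zeta^2+4\beta\varepsilon+8\varepsilon^2,
\end{aligned}$$

and $8\varepsilon^2\le\beta\varepsilon$.

**(c)** Here $\kappa=0$, so $\delta\le2\lambda\Delta\le2\varepsilon$. Also $q^2=t^2/\rho\le2t^2\le\frac12$ and $a=q(\zeta+\delta)$. Thus $a^2\le4t^2\zeta^2+4\varepsilon^2$, and (8) gives

$$2S+2\delta^2\le4a^2+8\varepsilon^2\le16t^2\zeta^2+24\varepsilon^2.\qquad\blacksquare$$

## Appendix D. Proof for Corollary 4

Use (5) with $w=1$ and $\kappa=m\alpha=K^{-1/4}$. Then $\eta=\Theta(K^{-1/2})$ and $\delta=O(K^{-1/4})$. Theorem 1(b) gives (H1), with

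$$1-\sqrt\rho\ge\tfrac12(1-\omega)\alpha\mu=\Omega(K^{-1/4}).$$

Hence $q$ and $a$ are $O(K^{-1/4})$, and $S=O(K^{-1/2})$ by (8). For large $K$ we have $\eta L\le1$, and every term of (7) is $O(K^{-1/2})$. $\blacksquare$

## Appendix E. Construction of the Counterexamples

In both examples, two workers share one edge that is always active, and the gradients are exact.

**Example 1.** Let $p=(1-\omega)\alpha$ and $p'=p+\omega<1$. Choose a smooth $\varphi:\mathbb R\to[-2,2]$ with bounded first and second derivatives and $\varphi(x)=x$ on $[-1,1]$. Set

$$F_1=p\varphi,\qquad F_2=4-p'\varphi .$$

Worker 1 always has the smaller loss. Resolve the tie in degree in its favor, so that it is always both leaders of both workers. Then $\widetilde W^{(k)}$ is constant and has eigenvector $(1,-1)^\top$ with eigenvalue

$$1-p-p'=(1-\omega)(1-2\alpha)\in(0,1).$$

Hence $\rho_1=(1-p-p')^2<1$.

Put $s_k=x_{k,1}-x_{k,2}$ and $y_k=p'x_{k,1}+px_{k,2}$. While both workers lie in $[-1,1]$, (1) gives

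$$s_{k+1}=(1-p-p'-\eta\lambda)s_k-\eta(p+p'),\qquad y_{k+1}=y_k+p\eta\lambda s_k .$$

For large $K$, the coefficient $1-p-p'-\eta\lambda$ is nonnegative. Induction from $s_1=y_1=0$ then shows, for $k\le K$, that $|s_k|\le\eta$, that $|y_k|\le k\eta^2\lambda=O(K^{-1/2})$, and hence that both workers remain in $[-1,1]$.

So $F'(\bar x_k)=(p-p')/2=-\omega/2$ throughout, and $\Gamma_K=\omega^2/4$. Assumption 1 holds with $\Delta=2$ and constants independent of $K$, so $B\to0$. $\blacksquare$

**Example 2.** Take $\lambda=\omega=0$, $\alpha=\frac14$ and $\eta=1$, so that $\rho_1=\frac14$. Put

$$n=3h^2,\qquad R=n\sqrt{1+h^2},\qquad v_0=(n-1)h .$$

Define $f$ on $[0,\infty)$ by $f(0)=0$ and $f'(s)=\min\{|s-R|-R,\,R\}$. For $z=(u,v)\in\mathbb R^2$, set

$$F(z)=f(\|z\|)+v_0v,\qquad F_1=F-2u,\qquad F_2=F+2u .$$

The gradients are continuous and bounded, and $\zeta=2$. Near the origin the Hessian is $-I$. Elsewhere, apart from two circles, its eigenvalues are $f''(\|z\|)$ and $f'(\|z\|)/\|z\|$, both in $[-1,1]$. Thus $L=1$ and $t=1$. The function $F$ is bounded below because $f'(s)=R>v_0$ for $s\ge3R$.

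Let $T=(T_1,T_2)$ be the projection onto the disk $\|z\|\le R$. For $\|z\|\le3R$,

$$\nabla F(z)=z-2T(z)+(0,v_0).$$

If the workers are at $z=(u,v)$ and $(-u,v)$, then (3) preserves this symmetry and sends $z$ to

$$\big(T_1(z)+1,\;2T_2(z)-v_0\big).$$

Start both workers at $(0,v_0+2^{-n}h)$. Translating the losses makes this point the origin, as required. After $j\le n$ steps, worker 1 is at $(j,v_0+2^{j-n}h)$. This point lies in $[0,n]\times[0,nh]$, and hence in the disk. After $n+1$ steps the worker is at $(n+1)(1,h)$. This point projects to $n(1,h)$, so it is fixed. In particular, the iterates are bounded and a finite $\Delta$ exists.

From then on the mean is $(0,(n+1)h)$, which lies in the disk because $(2n+1)h^2\le n^2$. The gradient of $F$ there is $(0,-2h)$. Therefore $\Gamma_K\to4h^2$, while $B\to24t^2\zeta^2=96$. $\blacksquare$
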